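\documentclass[reqno,english]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[Stable manifolds for Allen-Cahn control]{Global graph representation and its breakdown for the stable manifolds in optimal control of the Allen-Cahn equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the infinite-horizon quadratic stabilization problem for the Dirichlet Allen-Cahn equation in dimension at most three, and for its finite difference discretizations, with an unconstrained control acting on the whole domain. We first prove that if the control weight is at most $1/64$, then the stable manifold of the Hamilton-Jacobi-Bellman equation is a Lipschitz graph over the entire state space. Every initial state in $L^2$, however large, then has a unique optimal control, the value function is globally $C^{1,1}$, and the optimal feedback is exponentially localized in space. The Lipschitz constant does not depend on the diffusion coefficient, the domain or the mesh. For the heat equation with purely cubic absorption, the same holds for every weight. We then show that the Allen-Cahn equation does need a restriction on the weight: on an interval with at least two unstable modes, every sufficiently large weight produces a state with two optimal controls, where the value function is not differentiable. Intermediate weights remain open.
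\end{abstract}
\maketitle

\section{Introduction}

Many numerical methods for high-dimensional Hamilton-Jacobi-Bellman (HJB) equations compute solutions of the characteristic Hamiltonian system and fit a feedback law to them. For infinite-horizon problems these solutions fill the stable manifold of an equilibrium (\cite{vdS,SvdS}). The procedure presupposes that the stable manifold is a graph over the state space. Otherwise a computed trajectory may not be optimal, and the function to be fitted may be discontinuous.

In \cite{Chen}, Chen proved that an accurate neural network (NN) approximation of the stable manifold gives a stabilizing, nearly optimal control, and applied the method to large initial states of a discretized Allen-Cahn (AC) equation. The graph representation on a large domain is an assumption there, and \cite[Remark 2.1]{Chen} points out that it is hard to know where it holds. Stable manifolds do fold in low-dimensional examples. See e.g. \cite{OH,Clark}.

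For semilinear parabolic equations, the results that we know are local or conditional. Kunisch and Priyasad \cite{KP1,KP2} prove differentiability of the value function for small initial states. On finite horizons, Pighin \cite{Pighin1}, building on \cite{PZ}, obtains uniqueness of the optimal control for small data and a turnpike estimate for large initial states. Differentiability along a given optimal trajectory is derived from growth conditions in \cite{DJV}. For elliptic problems, \cite{ADH} certifies global optimality when the adjoint state is small. In the negative direction, nonuniqueness has been obtained by designing the cost, through a special target for an elliptic equation in \cite{Pighin2} and a special running cost in finite dimension in \cite{KV}.

Another hypothesis behind NN methods is that the sensitivity of the feedback decays with spatial distance. It leads to separable approximations of the value function (\cite{SSKG}). It has been proved for linear-quadratic problems (\cite{Shin,SSKG}) and, in a class of nonlinear problems, for perturbations of the zero solution (\cite{GS}).

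This paper studies both hypotheses for the AC problem of \cite{Chen}, with the control weight $\gamma$ as a parameter and with no bound on the initial state. The control is unconstrained and acts everywhere. There are two main results. First, for $\gamma\le1/64$ and space dimension at most three, the stable manifold is a Lipschitz graph over all of $L^2$, and the sensitivity decays exponentially at every state (Theorem \ref{t:graph}). This holds for the PDE and for all meshes, however small the diffusion and however many modes are unstable. Without the linear reaction term it holds for all $\gamma$. Second, on an interval with at least two unstable modes, the graph representation fails for all large $\gamma$, at states close to a stable phase (Theorem \ref{t:fold}). We do not settle the intermediate range. In particular, we do not decide the case $\gamma=1$ used in the experiment of \cite{Chen}.

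The first result is not a perturbation of the linear-quadratic theory. For large states, letting $\gamma\to0$ leads after rescaling to a cubic problem with no parameter left. Our approach is to show that all trajectories in the stable manifold obey one pointwise bound, independent of their initial states, and that the cost has a hidden convexity on the paths obeying this bound. The second result comes from a cusp formed by the uncontrolled orbits that run from the origin to a stable phase. Both proofs write the cost as the action of a gradient flow, a device familiar from large deviations (\cite{FW}) and used for control in \cite[Lemma 2.1]{Pighin1}.

Section \ref{s:stable} introduces the problem and states the theorems. Section \ref{s:bounds} proves the pointwise bounds, and Section \ref{s:convex} the global graph representation. Section \ref{s:NN} applies it to approximate feedback laws. Appendix \ref{a:proof} contains the proof of Theorem \ref{t:fold}.

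\section{The stable manifolds of the Allen-Cahn problem}\label{s:stable}

For $\sigma>0$, $\kappa\ge0$ and $\gamma>0$, consider
\begin{equation}\label{e:system}
y_t=\sigma\Delta y+\kappa y-y^3+u\ \text{ in }D,\quad y(0)=y_0,\qquad
J=\frac12\int_0^\infty\big(\|y\|^2+\gamma\|u\|^2\big)dt .
\end{equation}
Here $\|\cdot\|$ is the norm of $H=L^2(D)$, $y_0\in H$ and $u\in L^2(0,\infty;H)$. The AC equation is the case $\kappa=1$. We always assume:
\begin{enumerate}
\item[$(C_1)$] $d\le3$, and one of the following holds.

\emph{PDE case}: $D\subset\R^d$ is a bounded domain, convex or of class $C^2$, and $\Delta$ is the Dirichlet Laplacian with domain $X=H^2\cap H_0^1$. We put $h=0$.

\emph{Grid case}: $D$ is a finite subset of a translate of $h\mathbb Z^d$, functions vanish outside $D$, $\Delta$ is the $(2d+1)$-point Laplacian, $\int$ means $h^d\sum$, and $X=H$.
\end{enumerate}
The example in \cite[Section 6]{Chen} is a grid in $(-1,1)$ with $\kappa=\gamma=1$.

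Let $V(y_0)=\inf_uJ$. The HJB equation is
\begin{equation}\label{e:HJB}
\la\nabla V(y),\sigma\Delta y+\kappa y-y^3\ra-\frac1{2\gamma}\|\nabla V(y)\|^2+\frac12\|y\|^2=0,
\end{equation}
and its characteristic Hamiltonian system is
\begin{equation}\label{e:ham}
y_t=\sigma\Delta y+\kappa y-y^3-\gamma^{-1}p,\qquad -p_t=\sigma\Delta p+\kappa p-3y^2p+y.
\end{equation}
A \emph{stable trajectory} is a solution of \eqref{e:ham} whose components belong to $C([0,\infty);H)$, belong to $H^1_{\rm loc}(H)\cap L^2_{\rm loc}(X)$ on $(0,\infty)$, and tend to $0$ in $H$ as $t\to\infty$. The \emph{stable manifold} $\Lambda$ is the set of initial points $(y(0),p(0))$ of stable trajectories. No optimality is included in this definition.

For the positive result we assume:
\begin{enumerate}
\item[$(C_2)$] $\kappa\sqrt\gamma\le1/8$.
\end{enumerate}

\begin{theorem}\label{t:graph}
There are absolute constants $C,\theta_0>0$ such that the following holds under $(C_1)$-$(C_2)$, with $\ell=\max\{h,\sigma^{1/2}\gamma^{1/4}\}$.
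\begin{enumerate}
\item[(a)] For every $y_0\in H$ there is exactly one stable trajectory with $y(0)=y_0$, and $u=-p/\gamma$ is the unique optimal control. Thus $\Lambda$ is the graph of a map $P:H\to H$.
\item[(b)] $V$ is Fr\'echet differentiable on $H$, $\nabla V=P$, and $\|P(y_0)\|_\infty\le\frac32\gamma^{1/4}$. For all $y_0,\tilde y_0\in H$ and $\theta\in\R^d$ with $|\theta|\le\theta_0/\ell$,
\begin{equation}\label{e:lip}
\big\|e^{\theta\cdot x}\big(P(y_0)-P(\tilde y_0)\big)\big\|\le C\sqrt\gamma\,\big\|e^{\theta\cdot x}(y_0-\tilde y_0)\big\|.
\end{equation}
\item[(c)] Any two optimal trajectories satisfy $\|y(t)-\tilde y(t)\|\le Ce^{-2t/(5\sqrt\gamma)}\|y_0-\tilde y_0\|$.
\item[(d)] In the grid case, $V$ is real analytic and solves \eqref{e:HJB} at every point.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:fold}
Let $\kappa=1$ and $0<\sigma<\pi^{-2}$. Let $D=(-1,1)$, or $D=\{-1+2i/N:0<i<N\}$ with $N\ge N_0(\sigma)$. There is $\gamma_1=\gamma_1(\sigma,D)$ such that, for every $\gamma>\gamma_1$, some $y_0\in X$ has two different optimal controls. The stable manifold has at least two points over $y_0$, and $V$ is not G\^ateaux differentiable at $y_0$. As $\gamma\to\infty$, these states $y_0$ converge uniformly to the positive equilibrium of the uncontrolled equation.
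\end{theorem}

The substitution
\[
t=\gamma^{1/2}\bar t,\quad x=\sigma^{1/2}\gamma^{1/4}\bar x,\quad y=\gamma^{-1/4}\bar y,\quad p=\gamma^{1/4}\bar p,\quad u=\gamma^{-3/4}\bar u
\]
multiplies $J$ by a constant and replaces $(\sigma,\gamma,\kappa)$ by $(1,1,\kappa\sqrt\gamma)$. \emph{In all proofs before the Appendix we therefore take $\sigma=\gamma=1$.} Then $(C_2)$ reads $\kappa\le1/8$.

\begin{remark}
The value function in Theorem \ref{t:graph} need not be convex. For a single grid point with drift $f$, we have $P(y)=f(y)+\sqrt{f(y)^2+y^2}$ for $y>0$. This is positive and tends to $0$ as $y\to\infty$.
\end{remark}

Put $\mu(y)=-\Delta y-\kappa y+y^3$ and $L(y)=-\Delta-\kappa+3y^2$. Then \eqref{e:ham} is
\begin{equation}\label{e:ham2}
y_t=-\mu(y)-p,\qquad p_t=L(y)p-y.
\end{equation}
Let $G_\tau$ be the heat kernel of $\R^d$, or of $h\mathbb Z^d$, with $\int G_\tau=1$.

\begin{prop}\label{p:basic}
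Let $\kappa\ge0$ be arbitrary.
\begin{enumerate}
\item[(i)] A stable trajectory satisfies $y,p\in C^\infty((0,\infty);X)$, and for $t,\tau>0$,
\begin{equation}\label{e:heat}
p(t,x_0)^2\le e^{2\kappa\tau}\int G_\tau(x-x_0)\,p(t+\tau,x)^2dx+\frac16\int_0^\tau e^{2\kappa s}ds.
\end{equation}
In particular $p$ is bounded on $(0,\infty)\times D$.
\item[(ii)] Every $y_0\in H$ has an optimal pair $(y,u)$. For each such pair, $(y,p)=(y,-u)$ is a stable trajectory, and
\begin{equation}\label{e:semi}
V(y_0+v_0)\le V(y_0)+\la p(0),v_0\ra+C_\kappa(1+\|p\|_\infty)\|v_0\|^2\quad\text{for all }v_0\in H.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
(i) As $d\le3$, the nonlinear terms are polynomial maps from $H_0^1\times H_0^1$ to $H$, and $X\subset L^\infty$. Smoothness follows in the usual way, by taking difference quotients in $t$ and applying parabolic regularity forward to $y$ and backward to $p$. Since $2s-6s^2\le1/6$,
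\[
(-\partial_t-\Delta)p^2\le2\kappa p^2+2yp-6y^2p^2\le2\kappa p^2+\tfrac16 .
\]
The Dirichlet heat kernel is dominated by $G_\tau$, which gives \eqref{e:heat}. Continuity at $t=0$ has not been used.

(ii) The feedback $u=-(\kappa+1)y$ has finite cost, and the direct method gives an optimal pair. Its state lies in $L^4((0,1)\times D)$, and for $t>0$ in $H^1_{\rm loc}(H)\cap L^2_{\rm loc}(X)$. By Agmon's inequality, $y^2\in L^2_{\rm loc}(L^\infty)$ for $t>0$. Vary $y$ by an element of $C_c^\infty((0,\infty);X)$ and define the control by \eqref{e:system}. This shows that $p=-u$ solves $p_t=L(y)p-y$ in distributions. Since $y^2p\in L^1_{\rm loc}(H)$, $p$ is continuous in $H$ for $t>0$. Then $y^2p\in L^2_{\rm loc}(H)$, and $p\in H^1_{\rm loc}(H)\cap L^2_{\rm loc}(X)$.

Both $\frac d{dt}\|y\|^2$ and $-\frac d{dt}\|p\|^2$ are bounded above by the integrable function $(2\kappa+1)(\|y\|^2+\|p\|^2)$. Hence $y,p\to0$ in $H$. By the proof of (i), $p$ is bounded. So $y^2p\in L^2((0,1)\times D)$, and $p$ is a strong solution up to $t=0$.

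For \eqref{e:semi}, let $K=\kappa+1$ and let $v$ solve $v_t=\Delta v-v-(y+v)^3+y^3$ with $v(0)=v_0$. Then $y+v$ is the state for the control $u-Kv$. Testing with $v$ gives $\int_0^\infty\!\int(v^2+y^2v^2+v^4)\le C\|v_0\|^2$. Also
\[
\tfrac d{dt}\la p,v\ra=-\la y+Kp,v\ra-\la p,3yv^2+v^3\ra .
\]
Hence the cost of the new pair is
\[
V(y_0)+\la p(0),v_0\ra+\int_0^\infty\Big(\tfrac{1+K^2}2\|v\|^2-\la p,3yv^2+v^3\ra\Big)dt,
\]
and \eqref{e:semi} follows.
\end{proof}

\section{Universal bounds on the stable manifold}\label{s:bounds}

The system \eqref{e:ham2} runs forward in $y$ and backward in $p$, so the comparison principle does not apply to it directly. We combine \eqref{e:heat} with a local energy estimate that uses the following weight.

\begin{lemma}\label{l:weight}
For each $x_0\in D$ there is a function $\psi>0$ on $\R^d$, or on the lattice, such that $\int\psi=1$, $G_4(\cdot-x_0)\le(7/4)^3\psi$, and
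\begin{equation}\label{e:flux}
\int\psi\,\big[(y+p)\Delta y+(p-y)\Delta p\big]\le\frac3{16}\int\psi\,(y^2+p^2)\quad\text{for all }y,p\in X.
\end{equation}
\end{lemma}

\begin{proof}
Take $x_0=0$, $\tau=4$ and $\varepsilon^2=1/(2\tau)=1/8$. Both $G_\tau$ and $\psi$ will be products over the coordinates. So it suffices to compare them for $d=1$, with constant $7/4$.

In the PDE case let $\psi=\prod_i\frac\varepsilon2e^{-\varepsilon|x_i|}$. From $x^2/(4\tau)\ge\varepsilon|x|-\frac12$ we get $G_\tau\le\sqrt{2e/\pi}\,\psi$ for $d=1$. The left side of \eqref{e:flux} equals
\[
-\int\psi\,(|\nabla y|^2+|\nabla p|^2)-\int\nabla\psi\cdot\big((y+p)\nabla y+(p-y)\nabla p\big).
\]
As $|\nabla\psi|^2=d\varepsilon^2\psi^2$, this is at most $\frac{d\varepsilon^2}2\int\psi\,(y^2+p^2)$, and $d\varepsilon^2/2\le3/16$.

In the grid case define $\vartheta>0$ by $2\cosh\vartheta-2=\varepsilon^2h^2$, and let $\psi$ be the normalized multiple of $\prod_ie^{-\vartheta|x_i|/h}$. For an edge $\{x,x'\}$, write $\delta$ for the difference and a bar for the mean of the endpoint values. Then $(\delta\psi)^2=\varepsilon^2h^2\psi(x)\psi(x')$. By Cauchy-Schwarz, $\psi(x)\psi(x')\,\bar y^2\le\bar\psi\,\overline{\psi y^2}$, and likewise for $p$. After summation by parts, the edge contributes $h^{d-2}$ times
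\begin{align*}
&-\bar\psi\big((\delta y)^2+(\delta p)^2\big)-\delta\psi\,\big((\bar y+\bar p)\delta y+(\bar p-\bar y)\delta p\big)\\
&\qquad\le\frac{(\delta\psi)^2}{2\bar\psi}(\bar y^2+\bar p^2)\le\frac{\varepsilon^2h^2}2\,\overline{\psi(y^2+p^2)} .
\end{align*}
Summing over the edges gives the constant $d\varepsilon^2/2$ again.

For $d=1$ we have $hG_\tau(hj)=\frac1{2\pi}\int_{-\pi}^\pi e^{-2\tau h^{-2}(1-\cos k)+ikj}dk$. Put $Z=2\tau h^{-2}\cosh\vartheta$. Shifting the contour by $\pm i\vartheta$ and using $e^{-s}\le(1+s/2)^{-2}$ for $s\ge0$, we find
\[
hG_\tau(hj)\le\frac{e^{1/2-\vartheta|j|}}{2\pi}\int_{-\pi}^\pi e^{-Z(1-\cos k)}dk\le e^{1/2-\vartheta|j|}\,\frac{1+Z/2}{(1+Z)^{3/2}} .
\]
Moreover $\sum_je^{-\vartheta|j|}=\coth(\vartheta/2)=\sqrt{4Z-1}$, and
\[
(4Z-1)(1+Z/2)^2\le(1+Z)^3+\tfrac34Z^2\le\tfrac{10}9(1+Z)^3 .
\]
Thus $G_\tau\le\sqrt{10e/9}\,\psi\le\frac74\psi$.
\end{proof}

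\begin{prop}\label{p:bounds}
If $\kappa\le1/8$, then every stable trajectory satisfies
\begin{equation}\label{e:bounds}
|p(t,x)|\le\frac32,\qquad |y(t,x)|\le Y(t):=\Big(\frac32+\frac1{2t}\Big)^{1/2}.
\end{equation}
Moreover, $\int_T^\infty\|p\|^2dt=O(e^{-T})$ as $T\to\infty$.
\end{prop}

\begin{proof}
Let $\rho=y^2+p^2$, $\Phi=yp+\frac12(y^2-p^2)$ and $F(t)=\int\psi\,\Phi$. By \eqref{e:ham2},
\[
\Phi_t=(y+p)\Delta y+(p-y)\Delta p-(1-\kappa)\rho-y^2(y^2-2yp+3p^2).
\]
Since $y^2-2yp+3p^2\ge\frac23y^2$, Lemma \ref{l:weight} gives
\begin{equation}\label{e:F}
F'\le-\frac{11}{16}\int\psi\rho-\frac23\int\psi y^4 .
\end{equation}
As $F(\infty)=0$, it follows that $F\ge0$. We have $\Phi\le\rho/\sqrt2$ and $\Phi\le y^2$. Hence $F'\le-\lambda F-\frac23F^2$ with $\lambda=11\sqrt2/16$. Whatever $F(0)$ is, this implies $F(t)\le\frac{3\lambda}2(e^{\lambda t}-1)^{-1}$. Note that $e^{4\lambda}>48.5$. Integrating \eqref{e:F}, we obtain for $s\ge4$
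\[
\int_s^\infty\!\!\int\psi\rho\le\frac{16}{11}F(s)\le\frac{3}{47.5\sqrt2}.
\]
Next, the equation for $p$ and \eqref{e:flux} for the pair $(0,p)$ give
\[
-\frac d{dt}\int\psi p^2\le\int\psi\Big(\frac38p^2+2\kappa p^2+2yp\Big)\le\frac{13}8\int\psi\rho .
\]
Therefore $\int\psi\,p(s)^2\le0.073$ for $s\ge4$. Now \eqref{e:heat} with $\tau=4$ yields
\[
p(t,x_0)^2\le e\,(7/4)^3\cdot0.073+\tfrac23(e-1)<1.07+1.15<\tfrac94 .
\]
The function $m=Y^2\ge3/2$ satisfies
\[
\tfrac12m'+m^2=3m-\tfrac94\ge\tfrac32m\ge\kappa m+\tfrac32\sqrt m .
\]
That is, $Y'\ge\kappa Y-Y^3+\frac32$. Compare $\pm y$ with $Y(t-t_0)$ for $t>t_0$ and let $t_0\to0$. This proves \eqref{e:bounds}.

Finally, with the weight $1$ in place of $\psi$, the diffusion terms are nonpositive. The same argument gives $F\ge0$ and $F'\le-\frac78\int\rho\le-F$, which proves the last assertion.
\end{proof}

\section{Hidden convexity and the global graph representation}\label{s:convex}

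Let $U(y)=\frac12\|\mu(y)\|^2$ for $y\in X$. Differentiating the first equation in \eqref{e:ham2} eliminates the costate:
\begin{equation}\label{e:second}
\la y_{tt},v\ra=\la\mu(y),L(y)v\ra+\la y,v\ra=U'(y)[v]+\la y,v\ra,\qquad v\in X.
\end{equation}
The Hessian of $U$ is
\[
U''(y)[v,\tilde v]=\la L(y)v,L(y)\tilde v\ra+6\int y\,\mu(y)\,v\tilde v .
\]
Although it contains $\Delta y$, it can be bounded below in terms of $\|y\|_\infty$ alone. The constant matters. With $Y^2\sim1/(2t)$ as in \eqref{e:bounds}, the next lemma loses $1/(16t^2)$, whereas Hardy's inequality in time tolerates $1/(4t^2)$.

\begin{lemma}\label{l:convex}
Let $\kappa\le1$, $Y>0$, $y,w\in X$ and $|y|\le Y$. Let $\omega=e^{\theta\cdot x}$ with $|\theta|\max\{1,h\}\le1$. Then, with an absolute constant $C$,
\[
U''(y)[\omega^{-1}w,\omega w]\ge-\Big(\big(\tfrac12Y^2+\kappa\big)^2+\tfrac75\kappa^2+C|\theta|^2(1+Y^2)\Big)\|w\|^2 .
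\]
\end{lemma}

\begin{proof}
1. We construct an even $C^1$ function $z>0$ on $[-Y,Y]$ such that
\begin{equation}\label{e:z}
|s+z(s)z'(s)|\le z(s),\qquad z(s)^2-s^2\le z_0^2:=Y^2/6 .
\end{equation}
For $0\le s\le z_0/\sqrt3$ take $z=\sqrt{z_0^2+s^2}$. There $s+zz'=2s\le z$. Continue the graph along the spiral
\[
(s,z)=\frac{2z_0}{\sqrt3}\,e^{(\beta-\pi/6)/\sqrt3}\,\big(\sin\beta,\ \sin(\beta+\tfrac\pi3)\big),\qquad\frac\pi6\le\beta<\frac{2\pi}3 .
\]
On it $ds/d\beta=\frac2{\sqrt3}z>0$, $dz/d\beta=\frac2{\sqrt3}(z-s)$ and $z\le2s$. Hence $s+zz'=z$ and $(z^2-s^2)'=2(z-2s)\le0$. The two pieces join in a $C^1$ way. The spiral extends up to $s=z_0e^{\pi/(2\sqrt3)}$, which exceeds $Y$ because $\pi/\sqrt3>1.8>\log6$.

2. Consider the PDE case with $\theta=0$. We have
\[
U(y)=\tfrac12\|\Delta y\|^2+\int(3y^2-\kappa)|\nabla y|^2+\tfrac12\|y^3-\kappa y\|^2,
\]
and therefore
\begin{align*}
U''(y)[w,w]={}&\|\Delta w\|^2+\int(\kappa^2-12\kappa y^2+15y^4)w^2\\
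&+\int\big((6y^2-2\kappa)|\nabla w|^2+24\,yw\nabla y\cdot\nabla w+6w^2|\nabla y|^2\big).
\end{align*}
Set $g=3(z(y)^2-y^2)$ and $k=\kappa+g$. Insert
\[
\|\Delta w\|^2=\|\Delta w+kw\|^2+2\int\nabla(kw)\cdot\nabla w-\int k^2w^2 .
\]
With $z$ and $z'$ evaluated at $y$, the result is
\begin{equation}\label{e:sos}
\begin{split}
U''(y)[w,w]={}&\|\Delta w+kw\|^2+\int(15y^4-12\kappa y^2-2\kappa g-g^2)w^2\\
&+6\int\big(z^2|\nabla w|^2+2(y+zz')\,w\nabla y\cdot\nabla w+w^2|\nabla y|^2\big).
\end{split}
\end{equation}

The identity \eqref{e:sos} also holds in the grid case. Interpolate $y$ and $w$ linearly along each edge, and read every integral containing gradients as $h^{d-1}$ times the sum of the integrals along the edges. As $y'$ and $w'$ are constant on an edge, the formulas
\[
\la-\Delta y,y^3-\kappa y\ra=\int(3y^2-\kappa)|\nabla y|^2,\qquad\la-\Delta w,kw\ra=\int\nabla(kw)\cdot\nabla w
\]
remain exact. Interpolation is linear and preserves $|y|\le Y$, so the computation is unchanged.

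The last integrand in \eqref{e:sos} is nonnegative by \eqref{e:z}. The coefficient of $w^2$ in the first integral is concave in $g$, and $-3y^2\le g\le Y^2/2$. At $g=-3y^2$ it equals $6y^4-6\kappa y^2\ge-\frac32\kappa^2$. At $g=Y^2/2$ it is at least $-\frac{12}5\kappa^2-\kappa Y^2-\frac14Y^4$. Thus
\begin{equation}\label{e:conv0}
U''(y)[w,w]\ge\|\Delta w+kw\|^2-\Big(\big(\tfrac12Y^2+\kappa\big)^2+\tfrac75\kappa^2\Big)\|w\|^2 .
\end{equation}

3. For $\theta\ne0$ we conjugate by $\omega$, as in the method of Combes and Thomas \cite{CT}. Write $\omega^{\pm1}\Delta\omega^{\mp1}=\Delta+S\mp T$. In the PDE case $S=|\theta|^2$ and $T=2\theta\cdot\nabla$. In the grid case, with $w_i^\pm$ the translates of $w$ by $\pm h$ in the $i$th variable,
\[
Sw=\sum_i\frac{\cosh(\theta_ih)-1}{h^2}(w_i^++w_i^-),\qquad Tw=\sum_i\frac{\sinh(\theta_ih)}{h^2}(w_i^+-w_i^-).
\]
In both cases $\|Sw\|\le C|\theta|^2\|w\|$ and $\|Tw\|^2\le C|\theta|^2\la-\Delta w,w\ra$. Hence, with $L=L(y)$,
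\begin{align*}
U''(y)[\omega^{-1}w,\omega w]-U''(y)[w,w]&=\|Lw-Sw\|^2-\|Tw\|^2-\|Lw\|^2\\
&\ge-C|\theta|^2\big(\|Lw\|+\|\Delta w\|\big)\|w\| .
\end{align*}
Finally, $\|Lw\|+\|\Delta w\|\le2\|\Delta w+kw\|+C(1+Y^2)\|w\|$. Young's inequality and \eqref{e:conv0} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:graph}]
1. Let $(y,p)$ and $(\tilde y,\tilde p)$ be stable trajectories. Put $v=y-\tilde y$, $q=p-\tilde p$, $\omega=e^{\theta\cdot x}$, $w=\omega v$, and
\[
A(t)=\|\omega v(t)\|,\qquad B(t)=\|\omega q(t)\| .
\]
By Proposition \ref{p:bounds}, every function on the segment from $\tilde y(t)$ to $y(t)$ is bounded by $Y(t)$. Also $\frac12Y^2+\kappa\le\frac78+\frac1{4t}$. So \eqref{e:second} and Lemma \ref{l:convex} give
\begin{align*}
\la w_{tt},w\ra&=A^2+\int_0^1U''(\tilde y+sv)[\omega^{-1}w,\omega w]\,ds\\
&\ge\Big(\frac{17}{80}-\frac7{16t}-\frac1{16t^2}-C|\theta|^2\big(1+\frac1t\big)\Big)A^2 .
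\end{align*}
The function $\chi(t)=\sqrt t\,e^{-9t/20}$ has $\chi''/\chi=\frac{81}{400}-\frac9{20t}-\frac1{4t^2}$. If the absolute constant $\theta_0$ is small, then $\la w_{tt},w\ra\ge(\chi''/\chi)A^2$ for all $t>0$. Differentiate $(A^2+\varepsilon)^{1/2}$ twice and let $\varepsilon\to0$. We obtain $A''\ge(\chi''/\chi)A$ in distributions, that is,
\[
\big(\chi^2(A/\chi)'\big)'\ge0 .
\]
Thus $A/\chi$ is a convex function of $r=\int_1^t\chi^{-2}$. As $t\to\infty$, $A$ is bounded and $r\ge c\chi^{-2}$, so $A/\chi=o(r)$. A convex function with this property is nonincreasing. Hence $A/\chi$ is nonincreasing on $(0,\infty)$.

2. Let $t_0\in(0,1]$ and $A_*=\max_{[0,t_0]}A$. Step 1 implies
\begin{equation}\label{e:A}
A(t)\le CA_*t_0^{-1/2}e^{-2t/5},\qquad t\ge0 .
\end{equation}
The differences satisfy
\[
v_t=\Delta v+\kappa v-(y^3-\tilde y^3)-q,\qquad-q_t=\Delta q+\kappa q-3y^2q+\big(1-3\tilde p\,(y+\tilde y)\big)v .
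\]
The operator $T$ in Lemma \ref{l:convex} is antisymmetric, and $\kappa+\|S\|\le1/4$ for small $\theta_0$. Testing with $\omega^2v$ and $\omega^2q$ therefore gives
\[
A'\le\tfrac14A+B,\qquad-B'\le\tfrac14B+(1+9Y)A .
\]
By the last assertion of Proposition \ref{p:bounds}, $\liminf_{t\to\infty}e^{t/4}B(t)=0$. Since $Y$ is integrable near $0$, we conclude from \eqref{e:A} that
\[
B(t)\le\int_t^\infty e^{(s-t)/4}(1+9Y(s))A(s)\,ds\le CA_*t_0^{-1/2}.
\]
The inequality for $A'$ now yields $A_*\le2A(0)+Ct_0^{1/2}A_*$. Fix $t_0$ with $Ct_0^{1/2}\le1/2$. Then $A_*\le4A(0)$, and
\begin{equation}\label{e:final}
A(t)\le Ce^{-2t/5}A(0),\qquad B(t)\le CA(0).
\end{equation}

3. By \eqref{e:final}, a stable trajectory is determined by $y(0)$. Together with Proposition \ref{p:basic}(ii) this proves (a). The estimates \eqref{e:lip} and (c) are contained in \eqref{e:final}, and the bound on $\|P\|_\infty$ follows from \eqref{e:bounds}. Apply \eqref{e:semi} at $y_0$ and at $y_0+v_0$, and use that $P$ is Lipschitz. This gives
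\[
|V(y_0+v_0)-V(y_0)-\la P(y_0),v_0\ra|\le C\|v_0\|^2,
\]
which completes (b).

In the grid case, \eqref{e:ham2} is a polynomial system. Its eigenvalues at the origin are $\pm\sqrt{1+\nu^2}$, where $\nu$ runs over the eigenvalues of $L(0)$. By the stable manifold theorem, each point of $\Lambda$ lies on an analytic disc of dimension $\dim H$ contained in $\Lambda$. Since $\Lambda$ is a Lipschitz graph, the disc has no vertical tangent vector. The inverse function theorem shows that $P$ is analytic, and so is $V$. The Hamiltonian is conserved and vanishes at the origin. Hence it vanishes on $\Lambda$, which is \eqref{e:HJB}.
\end{proof}

\section{Application to approximate feedback controls}\label{s:NN}

Under $(C_2)$, the standing assumption of \cite{Chen} holds on the whole state space of the discretized problem. The usual verification argument then gives a version of \cite[Theorem 3.2]{Chen} whose tolerance is explicit and independent of the mesh. In addition, the feedback can be assembled from local pieces.

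Partition $\R^d$ into a lattice of cubes $Q$ of side $\ell$. Let $Q_R$ be the union of the cubes at distance at most $R\ell$ from $Q$, and define
\[
P_R(y)=\sum_Q1_Q\,P(1_{Q_R}y).
\]

\begin{cor}\label{c:NN}
Assume the grid case of $(C_1)$, and $(C_2)$.
\begin{enumerate}
\item[(a)] Let $0\le\eta<1$ and $0<c\le\infty$. Suppose that $\widehat P$ is locally Lipschitz and that $\|\widehat P(y)-P(y)\|\le\eta\sqrt\gamma\,\|y\|$ on $\{V<c\}$. If $V(y_0)<c$, then the feedback $u=-\widehat P(y)/\gamma$ drives $y_0$ exponentially to $0$, at a cost of at most $V(y_0)/(1-\eta^2)$.
\item[(b)] For all $y\in H$ and $R>0$, $\|P_R(y)-P(y)\|\le Ce^{-\theta_0R/2}\sqrt\gamma\,\|y\|$, where $C$ is an absolute constant.
\end{enumerate}
\end{cor}

\begin{proof}
(a) By \eqref{e:HJB}, as long as $V<c$ along the closed loop,
\[
\frac{dV}{dt}=-\tfrac12\|y\|^2-\tfrac12\|u\|^2+\tfrac12\|\widehat P(y)-P(y)\|^2\le-\tfrac{1-\eta^2}2\big(\|y\|^2+\|u\|^2\big).
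\]
So $\{V<c\}$ is invariant and the cost is bounded as claimed. In particular $u$ is square integrable, and the solution is global. As $V(y)\le C\|y\|^2$, $V(y(t))$ decays exponentially. Finally, $\frac d{dt}\|y\|^2\le2(\|y\|^2+\|u\|^2)$ gives
\[
\|y(t+1)\|^2\le3\int_t^{t+1}\big(\|y\|^2+\|u\|^2\big)ds\le\frac{6V(y(t))}{1-\eta^2}.
\]

(b) Suppose that $y-\tilde y$ is supported in a cube $Q'$. In \eqref{e:lip}, take $\theta$ of length $\theta_0/\ell$ pointing along a shortest segment from $Q'$ to $Q$, or $\theta=0$ if their distance is zero. Then
\[
\|1_Q(P(y)-P(\tilde y))\|\le Ce^{-\theta_0\,{\rm dist}(Q,Q')/\ell}\|y-\tilde y\| .
\]
Setting $y$ to zero on one cube at a time, we get
\[
\|1_Q(P(y)-P_R(y))\|\le C\sum_{{\rm dist}(Q,Q')>R\ell}e^{-\theta_0\,{\rm dist}(Q,Q')/\ell}\,\|1_{Q'}y\| .
\]
Young's convolution inequality on $\mathbb Z^d$ gives the claim.
\end{proof}

\begin{remark}
For $0<\varepsilon<1/2$, a feedback of range $C\ell\log(1/\varepsilon)$ is therefore globally stabilizing and optimal within a factor $1+\varepsilon$, regardless of the number of grid points.

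For finite $c$ and $\eta>0$, networks satisfying (a) exist. Indeed, on a fixed grid optimal trajectories obey $\frac d{dt}\|y\|\ge-C(1+\|y\|^3)$, so $V(y_0)\to\infty$ as $\|y_0\|\to\infty$. One can approximate $P$ in $C^1$ on a ball containing $\{V<c\}$ (\cite{Hornik}) and subtract the value at the origin, as in \cite{Chen}. We make no claim about the size or the training of these networks.
\end{remark}

\section{Conclusion}

For the fully actuated AC equation in dimension at most three, the graph hypothesis of the stable manifold method holds globally when $\gamma\le1/64$. In that range every decaying solution of the Hamiltonian system is the global optimum, so exact trajectories on the stable manifold always provide correct training data. On an interval with two or more unstable modes, the hypothesis is false for large $\gamma$. It remains open whether a single threshold separates the two behaviours, and what happens at $\gamma=1$.

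\appendix

\section{Proof of Theorem \ref{t:fold}}\label{a:proof}

We return to the original variables, with $\kappa=1$. The idea is as follows. For large $\gamma$, the cost near the positive equilibrium is approximately a smooth function plus the squared distance to the set of uncontrolled orbits issuing from $0$. This set has a cusp at the equilibrium, and the nearest point jumps. Nonsmooth minimal actions of this kind are familiar in large deviation theory (\cite{GT}).

\begin{proof}[Proof of Theorem \ref{t:fold}]
We treat the PDE case, and discuss grids in Step 8.

1. \emph{The action.} Let $E(y)=\int(\frac\sigma2y_x^2-\frac12y^2+\frac14y^4)$, with gradient $\mu(y)=-\sigma y_{xx}-y+y^3$. Consider a pair $(y,u)$ of finite cost with $y_0\in X$. We have $\frac d{dt}E(y)=\la\mu,u\ra-\|\mu\|^2$, and $E$ is bounded below. So $\mu(y)\in L^2(0,\infty;H)$ and $E(y(t))$ has a limit. Testing \eqref{e:system} with $y$ shows that $y(t)\to0$ in $H$ and that $E(y(t))$ is integrable. Hence the limit is $0$. Put $w=y_t-\mu(y)$. Since $\|u\|^2=\|w\|^2+4\frac d{dt}E(y)$,
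\[
J/\gamma=I(y)-2E(y_0),\qquad I(y):=\frac12\int_0^\infty\big(\|w\|^2+\gamma^{-1}\|y\|^2\big)dt .
\]
Thus optimal trajectories minimize $I$.

2. \emph{The spectrum at the positive equilibrium.} The uncontrolled equation has a unique positive equilibrium $\varphi$. It is even, bounded by $1$, and attracts all nonzero nonnegative data (\cite{CI,Henry}). In terms of Jacobi elliptic functions of modulus $k$ and the complete elliptic integral $K=K(k)$,
\[
\varphi(x)=\Big(\frac{2k^2}{1+k^2}\Big)^{1/2}{\rm sn}\,s,\qquad s=K(x+1),\qquad\sigma^{-1}=(1+k^2)K^2 .
\]
The linearization is the Lam\'e operator
\[
L=-\sigma\partial_x^2-1+3\varphi^2=(1+k^2)^{-1}\big(-\partial_s^2+6k^2{\rm sn}^2s\big)-1 .
\]
The functions ${\rm sn}\,{\rm dn}$ and ${\rm sn}\,{\rm cn}$ are Dirichlet eigenfunctions on $(0,2K)$, with no interior zero and one interior zero respectively. So their eigenvalues
\[
\lambda_1=\frac{3k^2}{1+k^2},\qquad\lambda_2=\frac3{1+k^2}
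\]
are the two lowest ones of $L$. Gauss's arithmetic-geometric mean formula gives $K\le\frac\pi2(1-k^2)^{-1/4}$. If $k^2\le3/4$, this would imply $\sigma^{-1}\le\frac78\pi^2$, contrary to the hypothesis. Hence
\begin{equation}\label{e:ratio}
\lambda_2/\lambda_1=1+\eta,\qquad0<\eta<1/3 .
\end{equation}
Let $e_1,e_2$ be the normalized eigenfunctions, with $e_1>0$, and $e_2$ odd and positive on $(0,1)$. We write $v_j=\la v,e_j\ra$ and $\|v\|_L^2=\la Lv,v\ra$.

3. \emph{An asymmetric orbit.} There is an uncontrolled solution $z(t)$, $t\in\R$, which tends exponentially to $0$ as $t\to-\infty$ and for which $Z=\varphi-z$ satisfies
\begin{equation}\label{e:orbit}
\|Z(t)\|_{H^1}\le C\min\{1,e^{-\lambda_1t}\}\quad(t\in\R),\qquad Z_2(t)\ge ce^{-\lambda_2t}\quad(t\ge0).
\end{equation}
To see this, let $f_1=\cos\frac{\pi x}2$ and $f_2=\sin\pi x$. Their growth rates at the origin are $\alpha_1=1-\sigma\pi^2/4$ and $\alpha_2=1-\sigma\pi^2$, and $\alpha_1>\alpha_2>0$. Put $c_*=e^{-2/\alpha_2}$ and $\beta=c_*/4$. Start the uncontrolled flow at time $-T$ from $e^{-\alpha_1T}f_1-\beta e^{-\alpha_2T}f_2$. Write the solution as $z=z^e-z^o$, with $z^e$ even and $z^o$ odd. Then
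\[
z^e_t=\sigma z^e_{xx}+\big(1-(z^e)^2-3(z^o)^2\big)z^e,\qquad z^o_t=\sigma z^o_{xx}+\big(1-(z^o)^2-3(z^e)^2\big)z^o .
\]
For $-T\le t\le0$ and $0<x<1$, the maximum principle gives
\[
c_*e^{\alpha_1t}f_1\le z^e\le e^{\alpha_1t}f_1,\qquad c_*\beta e^{\alpha_2t}f_2\le z^o\le\beta e^{\alpha_2t}f_2 .
\]
Here nonnegativity and the upper bounds are obtained first. They bound both absorption coefficients by $4e^{2\alpha_2t}$, whose integral over $t\le0$ is $2/\alpha_2$, and the lower bounds follow.

Letting $T\to\infty$ along a subsequence gives an entire solution with the same bounds. As $|f_2|\le2f_1$, we have $z(0)\ge c_*f_1/2$. So $z(t)\to\varphi$, and linearized stability gives the first bound in \eqref{e:orbit}. The odd part of $Z$ is $z^o$, which remains nonnegative on $(0,1)$. Therefore
\[
Z_2'=-\lambda_2Z_2+\int\big(3\varphi^2-(z^o)^2-3(z^e)^2\big)z^oe_2\ge-(\lambda_2+Ce^{-\lambda_1t})Z_2,
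\]
which gives the second bound.

4. \emph{Upper bound.} Put $r=\gamma^{-1/3}$ and $b=r^{1-\eta}$. By \eqref{e:ratio}, $b^2=o(r)$ and $b^3=o(r^2)$ as $\gamma\to\infty$. We consider the segment of initial states
\[
y_0^\xi=\varphi-v^\xi,\qquad v^\xi=-r\xi e_1+be_2,\qquad\xi\in[\xi_-,\xi_+].
\]
The numbers $0<\xi_-<\xi_+$ will be fixed independently of $\gamma$. We take $\gamma$ so large that $r\xi_+\le b$. The constants below then do not depend on $\xi_\pm$. The terms $o(1)$ may depend on $\xi_\pm$, but are uniform in $\xi$. Let $I_\xi$ be the minimum of $I$ for the initial state $y_0^\xi$.

For $s\in[r,1]$ define $T$ by $e^{-\lambda_1T}=rs$, and take the path
\[
y(t)=z(T-t)-g(t),\qquad g(t)=e^{-Lt}\big(v^\xi-Z(T)\big).
\]
It starts at $y_0^\xi$ and has finite cost. With $z=z(T-t)$,
\[
w=2Lg+3(z^2-\varphi^2)g-3zg^2+g^3 .
\]
We have $\|g(t)\|_{H^1}\le Cbe^{-\lambda_1t}$ and $\|Z(T-t)\|_\infty\le C\min\{1,re^{\lambda_1t}\}\le Cbe^{(1-\eta)\lambda_1t}$. Hence $\|w-2Lg\|\le Cb^2e^{-\eta\lambda_1t}$. Also $\frac12\int_0^\infty\|2Lg\|^2dt=\|g(0)\|_L^2$, and $\gamma^{-1}\int_0^\infty\|y\|^2dt\le Cr^3(1+T)=o(r^2)$. So $I_\xi\le\|v^\xi-Z(T)\|_L^2+o(r^2)$. Expanding the square and using \eqref{e:orbit},
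\[
M_\xi:=r^{-2}\big(I_\xi-\|v^\xi\|_L^2\big)\le C_0(s^2+\xi s)-c_0s^{1+\eta}+o(1).
\]
Since $\eta<1$, we can fix $s$ small, and then $\xi_-$ small, so that the main term is negative at $\xi=\xi_-$. For general $\xi$ we take $s=r$. This gives $m_0>0$ such that
\begin{equation}\label{e:upper}
M_\xi\le o(1)\ \text{ for all }\xi,\qquad M_{\xi_-}\le-m_0+o(1).
\end{equation}

5. \emph{The cusp.} Now let $y$ be any optimal trajectory from $y_0^\xi$. By \eqref{e:upper}, $\int_0^\infty\|w\|^2dt\le Cb^2$. Integrate $\frac d{dt}E(y)\ge\frac12\|\mu\|^2-\frac12\|w\|^2$ over $(t,\infty)$. This gives
\begin{equation}\label{e:compact}
\sup_t\|y(t)\|_{H^1}+\|y_t\|_{L^2(0,\infty;H)}\le C .
\end{equation}
The function $v=\varphi-y$ solves $v_t=Lv-n-w$, where $n=3\varphi v^2-v^3$. For $j=1,2$ it follows that
\[
v_j(0)-\zeta_j=\int_0^\infty e^{-\lambda_jt}w_j\,dt,\qquad\text{where }\ \zeta_j:=\int_0^\infty e^{-\lambda_jt}n_j\,dt .
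\]
By the Cauchy-Schwarz and Bessel inequalities,
\begin{equation}\label{e:dist}
I_\xi\ge\lambda_1(r\xi+\zeta_1)^2+\lambda_2(b-\zeta_2)^2 .
\end{equation}
We claim that
\begin{equation}\label{e:cusp}
\zeta_1\ge-Cb^2,\qquad|\zeta_2|\le C(\zeta_1)_+^{1+\eta}+Cb^2 .
\end{equation}

Fix $0<\varrho<\|\varphi\|_\infty$ so small that $\lambda'=\lambda_1-4\varrho$ satisfies $2\lambda'>\lambda_2$. Let $\tau$ be the first time at which $\|v\|_\infty=\varrho$. It exists for large $\gamma$, since $\|v(0)\|_\infty\le Cb$ and $v(t)\to\varphi$ uniformly. On $[0,\tau]$ we have $|n|\le4\varrho|v|$, so $\frac d{dt}\|v\|\ge\lambda'\|v\|-\|w\|$. Integrating backward from $\tau$ gives $\|v(t)\|\le Ce^{-\lambda'(\tau-t)}+Cb$ on $[0,\tau]$. At all times $|n_2|\le C\|v\|^2\le C$. Therefore
\begin{equation}\label{e:zeta2}
|\zeta_2|\le Ce^{-\lambda_2\tau}+Cb^2 .
\end{equation}

To bound $\zeta_1$ below, let $q=-\varphi-y=v-2\varphi$. It solves $q_t=Lq+3\varphi q^2+q^3-w$. Testing with its positive part,
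\[
\tfrac12\tfrac d{dt}\|q_+\|^2\ge\lambda_1\|q_+\|^2-\|w\|\,\|q_+\|\ge-\|w\|^2/(4\lambda_1).
\]
As $q_+\le|y|\to0$, we get $\|q_+(t)\|\le Cb$ for all $t$. Now $n-\frac12\varphi v^2=v^2(\frac12\varphi-q)$. Where this is negative, $\varphi<2q$ and so $0<v\le5q$. Hence $n\ge\frac12\varphi v^2-25q_+^3$ everywhere, and
\[
n_1(t)\ge\tfrac12\int\varphi e_1v(t)^2-Cb^2 .
\]
The set $\{\|v\|_{H^1}\le C,\ \|v\|_\infty=\varrho\}$ is compact in $C[-1,1]$, and $\int\varphi e_1v^2$ is positive on it. By \eqref{e:compact}, there is thus $c>0$ such that $\int\varphi e_1v(t)^2\ge c$ on $[\tau,\tau+c]$. It follows that $\zeta_1\ge c'e^{-\lambda_1\tau}-Cb^2$ with $c'>0$. Together with \eqref{e:zeta2} and \eqref{e:ratio}, this proves \eqref{e:cusp}.

6. \emph{Two optimal trajectories.} Put $\zeta=\zeta_1/r$. By \eqref{e:dist} and \eqref{e:cusp}, we have $\zeta\ge-o(1)$ and
\begin{equation}\label{e:lower}
M_\xi\ge\Gamma_\xi(\zeta_+)-o(1),\qquad\Gamma_\xi(s):=\lambda_1(s^2+2\xi s)-C_1s^{1+\eta},
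\end{equation}
where $C_1$ does not depend on $\xi_\pm$. Choose $s_*>0$ such that $\Gamma_{\xi_-}>0$ on $(0,s_*]$. Choose $\xi_+>\xi_-$ such that $\Gamma_{\xi_+}(s)\ge s$ for all $s\ge0$. Both choices are possible because $0<\eta<1$. For large $\gamma$, comparison of \eqref{e:upper} and \eqref{e:lower} shows that every optimal trajectory has
\[
\zeta\ne s_*\ \text{ for all }\xi,\qquad\zeta>s_*\ \text{ if }\xi=\xi_-,\qquad\zeta<s_*\ \text{ if }\xi=\xi_+ .
\]
Let $\Sigma_\pm$ be the set of $\xi$ for which some optimal trajectory has $\pm(\zeta-s_*)\ge0$. These two sets are nonempty and cover $[\xi_-,\xi_+]$.

They are also closed. Let $\xi_i\to\xi$. By \eqref{e:compact}, a subsequence of the corresponding optimal trajectories converges locally uniformly, with weakly convergent controls. The limit is optimal, since $V$ is upper semicontinuous by \eqref{e:semi}. The values of $\zeta$ converge by dominated convergence.

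By connectedness, some $\xi$ lies in both sets. The state $y_0=y_0^\xi$ then has two different optimal trajectories, and $\|y_0-\varphi\|_\infty\le Cb\to0$.

7. \emph{Two initial costates.} Let $\Theta$ be the difference of the two corresponding stable trajectories, and suppose that $\Theta(0)=0$. The states are bounded by \eqref{e:compact}, and the costates by Proposition \ref{p:basic}. So $\|\Theta_t-\mathcal A\Theta\|\le C_\gamma\|\Theta\|$, where $\mathcal A={\rm diag}(\sigma\Delta,-\sigma\Delta)$ is self-adjoint. We use a classical weighted uniqueness argument (cf. \cite{AN}). For $T>2$, let $\chi$ be a smooth function equal to $1$ on $[0,T-1]$ with $\chi(T)=0$. For $m>0$ put $W=e^{m(t-T)^2/2}\chi\Theta$. Expanding the square and integrating the cross term by parts gives the first inequality in
\[
m\int_0^T\|W\|^2dt\le\int_0^T\|W_t-(\mathcal A+m(t-T))W\|^2dt\le2C_\gamma^2\int_0^T\|W\|^2dt+C'e^m ,
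\]
where $C'$ does not depend on $m$. Letting $m\to\infty$ shows that $\Theta=0$ on $[0,T-2]$. As $T$ is arbitrary, this contradicts Step 6.

Hence the two initial costates differ, and $\Lambda$ has two points over $y_0$. By \eqref{e:semi}, a G\^ateaux derivative of $V$ at $y_0$ would have to equal both. So none exists.

8. \emph{Grids.} The restrictions of $f_1,f_2$ to the grid are eigenvectors of $\sigma\Delta+1$, with eigenvalues at least $\alpha_1,\alpha_2$. The discrete flow preserves order and its reaction term is strictly sublinear on positive states. So it has a unique positive equilibrium $\varphi_N$, which attracts the positive data, and $\sqrt{\alpha_1}f_1\le\varphi_N\le1$ by comparison. The second difference quotients of $\varphi_N$ are bounded. Hence $\varphi_N\to\varphi$ uniformly, and by the min-max principle the two lowest eigenvalues of the linearization converge to $\lambda_1,\lambda_2$. Thus \eqref{e:ratio} holds for $N\ge N_0(\sigma)$.

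The signs of $e_1,e_2$ follow from the oscillation theorem for Jacobi matrices. The maximum principles of Step 3 hold on the grid, as does the inequality $\la Lq,q_+\ra\ge\lambda_1\|q_+\|^2$ of Step 5. Steps 1 and 3--7 therefore apply with the discrete eigenvalues and with sums in place of spatial integrals.
\end{proof}

\end{document}
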